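# Density-sensitive semisupervised inference with corrupted unlabeled data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semisupervised regression often assumes that the regression function is Lipschitz in a metric that shrinks where the covariates are dense. We study what happens when the unlabeled data are corrupted, or come from a distribution $Q$ at total variation distance at most $\eta$ from the true marginal. The $n$ labeled observations are clean, have bounded responses, and are hidden from the adversary.

Our main theorem holds for every $Q$ on the cube, every $\eta$, and every path metric whose weight is at most one and decreases with the mass within range $\sigma$. When $Q$ is known, the minimax risk equals the known-marginal risk of the hardest single marginal within distance $\eta$ of $Q$, up to a factor of order $\log^7 n$ and an additive term of order $\sigma^2\log^7 n$.

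We also find the exact minimax rate under corruption for a histogram version of the class of Azizyan, Singh and Wasserman. This result is for dimension $d\ge3$, under stated conditions on the bandwidth, the density sensitivity and the unlabeled sample size. The rate is attained by a shortest-path computation followed by a convex program.

## 1. Introduction

We observe labeled pairs $(X_1,Y_1),\ldots,(X_n,Y_n)$ from a distribution $P$, together with a much larger unlabeled sample, and we want to estimate $f(x)=\mathbb E(Y\mid X=x)$. Azizyan, Singh and Wasserman (2013), henceforth ASW, assume that $f$ is Lipschitz in a metric that makes travel through dense regions cheap. They estimate this metric from the unlabeled sample. When the support has small covering numbers in the metric, their estimator beats every supervised method in the minimax sense.

That analysis requires the unlabeled sample to come from exactly the marginal $P_X$, and ASW leave a change of marginal open. But unlabeled data are cheap because nobody inspects them. A web crawl contains irrelevant pages, misses relevant ones, and can be edited by an attacker. Path metrics are especially exposed: one thin chain of spurious points between two clusters makes their estimated distance almost zero.

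It is not clear how much a better method could recover. Any of the observed connections might be spurious, and the number of ways to choose the spurious ones can be far larger than $e^n$. Model selection over the possible clean metrics then gives no guarantee.

This paper has three contributions.

1. We determine the minimax risk at every unlabeled distribution and every corruption level, up to logarithmic factors and a bandwidth term.
2. We find the exact worst-case rate over a histogram version of the ASW class, and give an efficient estimator that attains it.
3. We adapt to the corruption level.

Here is an informal statement of the results. Responses are bounded, and the metric has a weight in $[0,1]$ that decreases with the mass within range $\sigma$. Let $R_0(P_X)$ be the minimax risk when $P_X$ is known. Let $R_\eta(Q)$ be the minimax risk when we know only that $\mathsf{TV}(P_X,Q)\le\eta$.

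**(1) Every marginal** (Theorem 4.1 and Lemma 2). For all $Q$ and $\eta$,
$$
\sup_{\mathsf{TV}(P_X,Q)\le\eta}R_0(P_X)\ \le\ R_\eta(Q)\ \le\ C\log^7 n\,\Big(\sup_{\mathsf{TV}(P_X,Q)\le\eta}R_0(P_X)+\sigma^2\Big).
$$
Moreover, $R_0$ is within a factor $C\log^3n$ of an explicit clustering cost. Thus, at this precision, corruption is harmful exactly when moving mass $\eta$ can make $Q$ hard to cluster. Not knowing which mass was moved costs nothing more.

**(2) The worst case** (Corollary 5.3). Consider the histogram exponential metric with sensitivity $\alpha$, and supports of covering dimension $\xi<d$, where $d\ge3$. Suppose that $\sigma\le n^{-1/(2+\xi)}$ and $\alpha\ge n\sigma^{d-1}$. An adversary replaces a fraction $\eta$ of $m\ge2\alpha^2\sigma^{-2d}\log(2n)$ unlabeled points. Then the minimax risk has exact order
$$
\min\Big\{n^{-\frac2{2+\xi}}\Big(1+\frac{u}{\log(e+u)}\Big)^{2/3},\ n^{-\frac2{2+d}}\Big\},
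\qquad u=\frac{\alpha\eta}{\sigma^{d-1}}\,n^{\frac{1-\xi}{2+\xi}}.
$$

**Remark.** Result (1) fails for general links between $P_X$ and $f$. If the position of a tiny atom of $P_X$ encoded $f$, every known-marginal risk would be zero, yet moving that atom would erase the information. The proof uses the fact that density-sensitive metrics are monotone and local.

*Related work.* Guarantees for clean unlabeled data under cluster or manifold assumptions appear in Rigollet (2007), Singh, Nowak and Zhu (2008), ASW, Moscovich, Jaffe and Nadler (2017), and Tan and Zang (2026). Attacks on semisupervised algorithms are given by Liu et al. (2019) and Carlini (2021); the latter inserts a path of unlabeled points. Bressan et al. (2026) study active learning on corrupted graphs. Taupin and Chazal (2025) construct a density-driven metric that is stable under Wasserstein perturbations. We instead keep the metric, which may be unstable, and characterize the prediction risk. We know of no earlier minimax characterization of density-sensitive regression with corrupted unlabeled data.

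Several tools are borrowed. Lemma 1 uses ball growing, as in Leighton and Rao (1999). The game in Lemma 3 is in the spirit of Alon et al. (1995) and of oblivious routing (Räcke, 2002). Our worst-case lower bound adapts the tendril idea of ASW. The matching upper bound uses the depth-first ordering of Padilla et al. (2018) and the offset argument of Liang, Rakhlin and Sridharan (2015).

*Outline.* Section 2 gives definitions, and Section 3 introduces the function spaces. Section 4 proves result (1), and Section 5 proves result (2). Section 6 treats adaptation, and Section 7 is a discussion.

## 2. Definitions

Let $\mathcal X=[0,1]^d$, $|Y|\le1$ and $n\ge3$. The risk of $\hat f$ is $\mathbb E\int(\hat f-f)^2\,dP_X$. We also write $P$ for the marginal when no confusion can arise.

We use two models for the unlabeled data.

* In the *population model*, the statistician knows a distribution $Q$ with $\mathsf{TV}(P,Q)\le\eta$.
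* In the *sample model*, $m$ points are drawn from $P$. An *$\eta$-attack* replaces at most $\eta m$ of them and returns the unordered result. The attack may depend on the joint distribution, the estimator and the unlabeled sample, but not on the labeled sample.

*Other notation.* The mass of a measure $\nu$ is $|\nu|$, and $\|\cdot\|_\nu$ is the $L^2(\nu)$ norm. Unnumbered constants $c,C$ may change from line to line. They depend only on $d$ and, for the class of Section 5, on $\xi$ and $C_0$.

We use four standard facts.

**(S1)** (Assouad's lemma; Tsybakov, 2009, Chapter 2.) Let $g_1,\ldots,g_K$ be nonzero on disjoint sets, with $|g_j|\le1/2$ and $n\|g_j\|_P^2\le C$. Let $Y\in\{-1,1\}$. The minimax risk over the regression functions $\sum_j\omega_jg_j$, $\omega\in\{0,1\}^K$, is at least $c\sum_j\|g_j\|_P^2$.

**(S2)** (Barron, 1991.) Fix countably many functions $g:\mathcal X\to[-1,1]$ and numbers $\ell(g)$ with $\sum_g e^{-\ell(g)}\le1$. Penalized least squares has risk at most $C\inf_g\{\|g-f\|_P^2+(1+\ell(g))/n\}$.

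**(S3)** (Alon et al., 1997.) A class $\gamma$-*shatters* $x_1,\ldots,x_T$ if there are levels $r_i$ such that every pattern of inequalities $g(x_i)\ge r_i+\gamma$ or $g(x_i)\le r_i-\gamma$ is realized. Suppose a $[-1,1]$-valued class on $M$ points $\gamma$-shatters at most $T$ points, where $\gamma\le1$. Then it has a sup-norm $C\gamma$-cover of log-cardinality at most $C(T+1)\log^2(2M/\gamma)$.

**(S4)** (van der Vaart and Wellner, 1996, Theorem 2.7.5.) Under any probability measure, the monotone functions $\mathbb R\to[0,1]$ have $L^2$ metric entropy at most $C/\delta$ at scale $\delta$.

## 3. Density-sensitive function spaces

### 3.1. Local metrics

A *weight rule of range $\sigma$* assigns a Borel function $w_\mu:\mathcal X\to[0,1]$ to each finite measure $\mu$ on $\mathcal X$, in such a way that
$$
\mu\le\mu'\ \text{ on }z+[-\sigma,\sigma]^d\quad\Longrightarrow\quad w_\mu(z)\ge w_{\mu'}(z).\tag{1}
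$$
The rule defines the pseudometric
$$
D_\mu(x,y)=\inf_\gamma\int w_\mu(\gamma(t))\,dt,
$$
where $\gamma$ ranges over unit-speed curves in $\mathcal X$ from $x$ to $y$. Note that $D_\mu(x,y)\le\|x-y\|$.

The exponential metric of ASW has $w_\mu=\exp(-\alpha\,\mu*K_\sigma)$. It satisfies (1) for a nonnegative kernel supported in the unit ball. The exponential may be replaced by any nonincreasing function with values in $[0,1]$, such as a truncated negative power or a hard threshold. The kernel smoother may be replaced by a histogram.

### 3.2. The regression function

Let $\mathcal F(\mu)$ be the set of $f:\mathcal X\to[-1,1]$ with $|f(x)-f(y)|\le D_\mu(x,y)$ for all $x,y$. In the population model, define
$$
R_\eta(Q)=\inf_{\hat f}\ \sup\Big\{\mathbb E\|\hat f-f\|_P^2:\ \mathsf{TV}(P,Q)\le\eta,\ f\in\mathcal F(P),\ |Y|\le1\Big\}.
$$
Thus $R_0(P)$ is the minimax risk with known marginal. Applying (S1) to a constant function gives $R_0(P)\ge c/n$. Also define
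$$
\bar R_\eta(Q)=\sup_{\mathsf{TV}(P,Q)\le\eta}R_0(P),\qquad
V(P)=\inf_{Z}\Big\{\frac{|Z|}n+\int\min\{1,D_P(x,Z)\}^2\,dP(x)\Big\},
$$
where $Z$ ranges over nonempty finite subsets of $\mathcal X$.

### 3.3. Properties of the function spaces

Fix $Q$ and $\eta\in[0,1]$, and write $\bar R=\bar R_\eta(Q)$. Let $\lambda$ be any probability measure on $\mathcal X$, and put
$$
\mu=Q+\eta\lambda,\qquad L=\lceil C_d\log n\rceil,
$$
with $C_d$ large. For $0\le\nu\le Q$, let $D^\nu=D_{Q-\nu}$ be the metric after deleting $\nu$, and let $B^\nu(x,r)$ be its closed balls.

The first lemma bounds the mass that a deletion can isolate. It applies to deletions much larger than the budget $\eta$, which will be essential.

**Lemma 1.** *Let $n^{-1/2}\le s\le1$, and suppose that $s>16\sqrt d\,\sigma$ or $\eta=0$. Let $J\ge1$ and $0\le\nu\le Q$, with $|\nu|\le2J\eta$. Then*
$$
A=\Big\{x:\ \mu\big(B^\nu(x,Ls)\big)\le\frac1{ns^2}\Big\}
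\quad\text{satisfies}\quad \mu(A)\le\frac{CJ\bar R}{s^2}.
$$

**Proof.** Put $b=1/(ns^2)\ge1/n$. Since $\bar R\ge c/n$, we may assume that $\mu(A)\ge128Jb$.

*Step 1: separated cores.* Start with $A'=A$, and repeat the following while $\mu(A')>1/n$. The cube is covered by $Cn^{d/2}$ sets of Euclidean diameter at most $s$. Hence some $x\in A'$ has $\mu(A'\cap B^\nu(x,s))\ge cn^{-1-d/2}$. Since $|\mu|\le2$, the choice of $L$ gives an integer $1\le i<L$ with
$$
\mu\big(A'\cap B^\nu(x,(i+1)s)\big)\le2\mu\big(A'\cap B^\nu(x,is)\big).
$$
Declare $A'\cap B^\nu(x,is)$ a core, and remove $B^\nu(x,(i+1)s)$ from $A'$.

The process ends with finitely many cores $S_j$, at mutual $D^\nu$-distance at least $s$. Their total mass is at least $(\mu(A)-1/n)/2\ge\mu(A)/4$. The neighborhoods $N_j=\{x:D^\nu(x,S_j)<s/2\}$ are disjoint. Each lies in a ball $B^\nu(x,Ls)$ with $x\in A$, so $\mu(N_j)\le b$.

*Step 2: meeting the budget.* Call $S_j$ cheap if
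$$
\nu(N_j)\le16J\eta\,\mu(S_j)/\mu(A).
$$
The cores that are not cheap have total mass at most $\mu(A)/8$. Each core has mass at most $b\le\mu(A)/(128J)$. We can therefore select cheap cores whose total mass lies between $\mu(A)/(64J)$ and $\mu(A)/(32J)$. Discard all other cores, and put
$$
S=\bigcup_jS_j,\qquad M=\bigcup_j(N_j\setminus S_j).
$$
Then $\nu(M)\le\eta/2$.

*Step 3: a hard marginal.* Take $x_*$ in one selected core, say $S_1$, and set
$$
P=(1-\eta/2)(Q-\nu|_M)+(\eta/2)\lambda|_S+a\delta_{x_*},
$$
where $a\ge0$ makes $|P|=1$. Then $\mathsf{TV}(P,Q)\le\eta$. Furthermore, $P\le Q-\nu$ on $M$, $P\ge\mu/2$ on $S$, and $P\le\mu$ away from $x_*$.

Define
$$
g_j(x)=\min\{s/8,\ (s/4-D^\nu(x,S_j))_+\}.
$$
This function is locally constant outside the shell $\{s/8\le D^\nu(\cdot,S_j)\le s/4\}$. Let $z$ be in the shell. If $s>16\sqrt d\,\sigma$, then $(z+[-\sigma,\sigma]^d)\cap\mathcal X\subset M$, and (1) gives $w_P(z)\ge w_{Q-\nu}(z)$. If $\eta=0$, the same inequality holds because $P=Q$ and $\nu=0$.

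Along a unit-speed curve $\gamma$, we have $|(g_j\circ\gamma)'|\le w_{Q-\nu}(\gamma)$ almost everywhere, and the derivative vanishes outside the shell. The shells are disjoint, so every sum $\sum_j\omega_jg_j$ belongs to $\mathcal F(P)$. For $j\ne1$ we have $n\|g_j\|_P^2\le ns^2b=1$. By (S1),
$$
\bar R\ge R_0(P)\ge cs^2\sum_{j\ne1}\mu(S_j)\ge\frac{cs^2\mu(A)}{128J}.\qquad\square
$$

**Lemma 2.** *For every marginal $P$, $\ cV(P)/\log^3n\le R_0(P)\le CV(P)$.*

**Proof.** For the upper bound, partition $\mathcal X$ by the nearest point of $Z$ in $D_P$, and average the labels in each cell. Predict zero in empty cells. Variance and empty cells contribute at most $C|Z|/n$. The approximation error is at most $4\int\min\{1,D_P(x,Z)\}^2dP$.

For the lower bound, use Lemma 1 with $Q=P$ and $\eta=0$. Put $\rho^2=\max\{R_0(P),1/n\}$, and consider the scales $s_i=2^i\rho\le1$, $i\ge0$. Let $A_i$ be the set in Lemma 1 at scale $s_i$, so that $P(A_i)\le C\rho^2/s_i^2$. Set $A_{-1}=\mathcal X$.

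We add centers in stages, so that after stage $i$ every $x\notin A_i$ is within $2Ls_i$ of a center. If the ball of radius $Ls_i$ about such an $x$ contains a point outside $A_{i-1}$, this already holds by induction. Otherwise the ball lies in $A_{i-1}$ and has mass greater than $1/(ns_i^2)$. A maximal disjoint family of these balls has at most $Cn\rho^2$ members. Adding their centers completes the stage.

The final set satisfies $|Z|\le CLn\rho^2$ and
$$
\min\{1,D_P(x,Z)\}^2\le(2L\rho)^2+\sum_i(4Ls_i)^2\mathbf 1_{A_i}(x).
$$
Integration gives $V(P)\le CL^3\rho^2$. $\square$

## 4. The risk at every marginal

**Theorem 4.1.** *For every weight rule of range $\sigma$, every distribution $Q$ on $\mathcal X$, and every $\eta\in[0,1]$,*
$$
\bar R_\eta(Q)\le R_\eta(Q)\le C\log^7n\,\big(\bar R_\eta(Q)+\sigma^2\big).
$$
*The constant depends only on $d$.*

The lower bound is immediate from the definitions. For the upper bound, we control the entropy of the union
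$$
\mathcal F_\eta=\bigcup\{\mathcal F(Q-\nu):\ 0\le\nu\le Q,\ |\nu|\le2\eta\}.
$$
Call the measures $\nu$ in this union *admissible*. We keep the notation of Section 3.3.

The first step constructs a smoothing kernel that works for all admissible deletions at once.

**Lemma 3.** *Let $s$ be as in Lemma 1, and put $\beta=4ns^2$. There is a measurable $k:\mathcal X^2\to[0,\beta]$ with $\int k(x,y)\,d\mu(y)=1$ such that, for every admissible $\nu$,*
$$
\iint\mathbf 1\{D^\nu(x,y)>Ls\}\,k(x,y)\,d\mu(y)\,d\mu(x)\le\frac{CL^2\bar R}{s^2}.\tag{2}
$$

**Proof.** The kernels with the stated bound and normalization form a nonempty, convex, weakly compact subset of $L^2(\mu\otimes\mu)$. The left side of (2) is linear and weakly continuous in $k$. By the minimax theorem, it suffices to fix a finitely supported distribution $\pi$ of admissible deletions and find a kernel that satisfies (2) on average over $\pi$.

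Put $q(x,y)=\pi\{\nu:D^\nu(x,y)>Ls\}$. Let $t(x)$ be the least $t$ with $\mu\{y:q(x,y)\le t\}\ge1/\beta$. Let $k(x,\cdot)$ be the uniform density, with respect to $\mu$, on $\{y:q(x,y)\le t(x)\}$. The $\pi$-average of the left side of (2) is then at most $\int t\,d\mu$.

Fix $\tau\in(0,1)$, and draw $J=\lceil\log(2\beta)/\tau\rceil$ independent deletions from $\pi$. Let $\nu_*$ be their maximum, taken pointwise in their densities with respect to $Q$. Then $\nu_*\le Q$ and $|\nu_*|\le2J\eta$. By (1), $D^{\nu_*}$ dominates all $J$ metrics. Consequently,
$$
\mathbb P\{y\in B^{\nu_*}(x,Ls)\}\le(1-q(x,y))^J.
$$
If $t(x)>\tau$, then $\mu\{y:q(x,y)\le\tau\}<1/\beta$, and so
$$
\mathbb E\,\mu\big(B^{\nu_*}(x,Ls)\big)\le\frac1\beta+2e^{-J\tau}\le\frac1{2ns^2}.
$$
By Markov's inequality, such an $x$ lies in the set $A$ of Lemma 1, formed with $\nu_*$, with probability at least $1/2$. That lemma gives
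$$
\mu\{t>\tau\}\le2\,\mathbb E\mu(A)\le\frac{CL\bar R}{\tau s^2}.
$$
Integrate over $\tau\in[1/n,1]$. The remaining range contributes at most $2/n\le C\bar R/s^2$. $\square$

We now use these kernels to describe each function with few bits. Put
$$
\rho=\max\{\bar R^{1/2},\ n^{-1/2},\ 17\sqrt d\,\sigma\},\qquad \varepsilon^2=C_*L^5\rho^2,
$$
where $C_*$ is a sufficiently large constant. Neither quantity depends on $\lambda$.

**Lemma 4.** *Every subset of $\mathcal F_\eta$ that is $\varepsilon$-separated in $L^2(\mu)$ has at most $\exp(n\varepsilon^2)$ elements.*

**Proof.** We may assume $\rho\le1$, since otherwise $\varepsilon$ exceeds the diameter of the class. Let $s_i=4^i\rho$ for $0\le i\le I$, where $I$ is the last index with $s_I\le1$. Let $k_i$ and $\beta_i$ be given by Lemma 3 at scale $s_i$.

*Landmarks.* Independently at each level $i$, draw $T_i=\lceil2\beta_i\log n\rceil$ points $U_{ij}$ from $\mu/|\mu|$, together with independent uniform variables $\zeta_{ij}\in[0,1]$. Let $\phi_i(x)$ be the first $U_{ij}$ with $\zeta_{ij}\le k_i(x,U_{ij})/\beta_i$. If there is none, let it be $U_{i1}$. Each trial succeeds with probability at least $1/(2\beta_i)$. Hence the law of $\phi_i(x)$ is within $1/n$ of $k_i(x,\cdot)\mu$ in total variation.

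Fix $f\in\mathcal F_\eta$, and let
$$
E_i=\{x:\ |f(x)-f(\phi_i(x))|>Ls_i\}.
$$
By (2),
$$
\mathbb E\mu(E_i)\le CL^2\rho^2/s_i^2.\tag{3}
$$

*The record of $f$.* Start with $g_{-1}=0$. At level $i$, call a landmark $U$ *surprising* if $|f(U)-g_{i-1}(U)|>Ls_i$. For each surprising landmark, record its level, its index, and $f(U)$ rounded to a multiple of $1/n$.

Let $v_i(U)$ be the recorded value if $U$ is surprising, and $g_{i-1}(U)$ otherwise. Then $|v_i-f|\le Ls_i$ at every landmark of level $i$. Define $g_i(x)$ to be the point nearest to $g_{i-1}(x)$ in the interval
$$
\big[v_i(\phi_i(x))-2Ls_i,\ v_i(\phi_i(x))+2Ls_i\big].
$$
Finally, let $g$ be $g_I$ truncated to $[-1,1]$. Given the random variables $U_{ij}$ and $\zeta_{ij}$, the record determines $g$.

*Accuracy.* For $x\notin E_i$, the interval contains $f(x)$. Thus
$$
|g_i(x)-f(x)|\le\min\{|g_{i-1}(x)-f(x)|,\ 4Ls_i\}.\tag{4}
$$
Consider the last level, if any, at which $x\in E_i$. Using (4) at the later levels, and $s_I>1/4$ if there are none, we obtain
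$$
|g-f|^2\le(4L\rho)^2+\sum_{i=0}^I(16Ls_i)^2\mathbf 1_{E_i}.
$$
By (3), $\mathbb E\|g-f\|_\mu^2\le CL^5\rho^2$.

*Length.* Level zero has at most $T_0\le CLn\rho^2$ entries. For $i\ge1$, we have $4Ls_{i-1}=Ls_i$, so (4) shows that every surprising landmark lies in $E_{i-1}$. The landmarks of level $i$ are independent of $E_{i-1}$. The expected number of entries at this level is therefore at most
$$
T_i\,\mathbb E\mu(E_{i-1})\le CL^3n\rho^2.
$$
The expected total is at most $CL^4n\rho^2$.

*Counting.* For each $f$, with probability at least $1/2$, both the squared error and the number of entries are at most four times these bounds. Given a finite $\varepsilon$-separated set, some realization has this property for at least half of its members. For large $C_*$, their errors are less than $\varepsilon/2$, so their records are distinct.

Each entry has at most $e^{CL}$ possible values. The separated set therefore has at most $2\exp(CL^5n\rho^2)$ members, which is at most $\exp(n\varepsilon^2)$ for large $C_*$. $\square$

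**Proof of Theorem 4.1.** Lemma 4 gives an $\varepsilon$-cover $\mathcal G_1\subset\mathcal F_\eta$ in $L^2(Q)$, with $\log|\mathcal G_1|\le n\varepsilon^2$.

The true marginal may put mass where $Q$ has none, so for $\eta>0$ we also need a uniform cover. Put $\gamma=2\varepsilon/\sqrt\eta$, and suppose that $\mathcal F_\eta$ $\gamma$-shatters $T$ points. Take $\lambda$ uniform on these points. By the Varshamov–Gilbert bound, at least $e^{T/8}$ sign patterns differ pairwise in at least $T/4$ places. The corresponding functions are $\gamma$-separated in $L^2(\lambda)$, hence $\varepsilon$-separated in $L^2(\mu)$. Lemma 4 gives $T\le8n\varepsilon^2$.

Apply (S3) on a Euclidean $n^{-1/2}$-net of $\mathcal X$. All functions in $\mathcal F_\eta$ are Euclidean $1$-Lipschitz. We obtain a sup-norm $\delta$-cover $\mathcal G_2$ on all of $\mathcal X$, with
$$
\delta\le C\varepsilon/\sqrt\eta,\qquad\log|\mathcal G_2|\le CL^2n\varepsilon^2.
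$$
If $\gamma>1$, the zero function alone suffices.

For each $(g_1,g_2)\in\mathcal G_1\times\mathcal G_2$, project $g_1(x)$ onto $[g_2(x)-\delta,g_2(x)+\delta]$, and then onto $[-1,1]$. Let $\mathcal G_\eta$ be the resulting list. For $\eta=0$, use the $L^2(Q)$ cover itself.

Suppose $\mathsf{TV}(P,Q)\le2\eta$ and $f\in\mathcal F(P)$. The measure $\nu=(Q-P)_+$ is admissible, and $Q-\nu\le P$. Thus $f\in\mathcal F_\eta$ by (1). For $\eta>0$, choosing $g_1$ and $g_2$ to approximate $f$ gives a list member with $|g-f|\le\min\{|g_1-f|,2\delta\}$. Since $P\le Q+(P-Q)_+$, its squared error is at most $\varepsilon^2+8\eta\delta^2$. Hence, for all $\eta\ge0$,
$$
\min_{g\in\mathcal G_\eta}\|g-f\|_P^2+\frac{\log|\mathcal G_\eta|}n\le CL^2\varepsilon^2\le CL^7(\bar R+\sigma^2).\tag{5}
$$
The list depends on $Q$ and $\eta$, but not on $P$. An application of (S2) finishes the proof. $\square$

By Lemma 2, the theorem reduces the statistical problem to bounding $V(P)$ near $Q$.

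**Example (thick clusters).** Use the histogram metric of Section 5.1, with $\alpha\ge2\log n$. Let $Q$ be uniform on a union of $k$ disjoint boxes made of histogram cubes, and suppose $\mathsf{TV}(P,Q)\le\eta$. The cubes on which $P$ has less than half the mass of $Q$ carry $Q$-mass at most $2\eta$. Thus $\int w_P\,dQ\le2\eta+1/n$.

Cut the boxes by a grid of side $\delta\le1$. If $x,z$ are independent and uniform in one piece, each fixed convex combination of them has density at most $2^d$ relative to the uniform law. So $\mathbb E D_P(x,z)$ is at most $C\delta$ times the mean of $w_P$ on the piece. Also $D_P(x,z)\le C\delta$.

Choose a best center in each piece, and add a Euclidean $\delta$-net to account for $(P-Q)_+$. This gives $V(P)\le C(k\delta^{-d}/n+\eta\delta^2)$. Therefore
$$
R_\eta(Q)\le Ck\log^7n\,\big(n^{-1}+\eta^{d/(d+2)}n^{-2/(d+2)}+\sigma^2\big).
$$
The corruption term does not involve $\sigma$. The next section shows that thin clusters behave very differently.

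## 5. Minimax bounds

### 5.1. The class $\mathcal P_n$

Let $1/\sigma$ be an integer, and partition $\mathcal X$ into cubes of side $\sigma$. In this section the weight is
$$
w_P(x)=w_I=\exp\{-\alpha P(I)/\sigma^d\},\qquad x\in I.
$$
Fix $0\le\xi<d$ and $C_0\ge2$, and put $\varepsilon_n=n^{-1/(2+\xi)}$. Let $\mathcal P_n$ consist of the distributions with $|Y|\le1$ and $f\in\mathcal F(P)$ that satisfy the covering condition of ASW, in the following form.

**(C1)** For every $\varepsilon\in[\varepsilon_n,1]$, the support is covered by at most $C_0\varepsilon^{-\xi}$ balls of $D_P$-radius $\varepsilon$.

We impose two conditions on the parameters.

**(C2)** $\sigma\le\varepsilon_n$ and $\alpha\ge n\sigma^{d-1}$.

**(C3)** $m\ge2\alpha^2\sigma^{-2d}\log(2n)$.

The second part of (C2) allows connections that are too light for the labeled sample to see. It holds for every $\alpha\ge1$ when $\sigma\le n^{-1/(d-1)}$. Condition (C3) makes sampling error negligible, and we have not optimized it.

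Let $\mathcal M_n(\eta)$ be the minimax risk in the sample model, with the supremum taken over $\mathcal P_n$ and all $\eta$-attacks. Define
$$
W=\frac{\alpha\eta}{\sigma^{d-1}},\qquad u=\frac W{n\varepsilon_n^3},\qquad
t_\eta=\Big(1+\frac u{\log(e+u)}\Big)^{1/3}.
$$
Here $W$ is the length of a chain of cubes whose weights the adversary can change by a factor $e$.

### 5.2. Lower bound

**Theorem 5.1.** *Suppose $d\ge3$ and (C2) holds. For all sufficiently large $n$, all $m$, and all $\eta\in[0,1]$,*
$$
\mathcal M_n(\eta)\ge c\min\{t_\eta^2\varepsilon_n^2,\ n^{-2/(2+d)}\}.
$$

**Proof.** Put $h=\min\{t_\eta\varepsilon_n,n^{-1/(2+d)}\}$. We place all masses at cube centers and take $Y\in\{-1,1\}$.

A Euclidean $1$-Lipschitz function with values in $[-1,1]$ belongs to $\mathcal F(P)$ if it is constant on each occupied cube. Indeed, its derivative along a curve vanishes almost everywhere in the occupied cubes, and the empty cubes have weight one.

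We first prove $\mathcal M_n(\eta)\ge c\varepsilon_n^2$. Let $k=\max\{1,\lfloor c\varepsilon_n^{-\xi/d}\rfloor\}$, with $c$ small. Put equal masses on a lattice of $k^d$ cubes $I_j$, whose spacing is between $2\varepsilon_n$ and $3\varepsilon_n$. The covering number at radius $\varepsilon\ge\varepsilon_n$ is either one or at most $(Ck\varepsilon_n/\varepsilon)^d\le\varepsilon^{-\xi}$. Apply (S1) to $g_j(x)=(\varepsilon_n/2-\operatorname{dist}(x,I_j))_+$, using $n\varepsilon_n^2=\varepsilon_n^{-\xi}$.

It remains to treat $h\ge t_0\varepsilon_n$, where $t_0=2/c_1$ and $c_1\le1/4$ is a small constant. Put
$$
a=\lfloor c_1h/\sigma\rfloor,\qquad H=a\sigma,\qquad k=\lfloor(nH^2)^{1/d}\rfloor,\qquad K=k^d.
$$
Then $a\ge2$, $\varepsilon_n\le c_1h/2\le H\le c_1h$, $K\asymp nH^2$, and $4Hk\le1$.

Index the cubes by integer vectors, and work in $\{0,\ldots,4ak-1\}^d$. Define two *networks*:

* $\Gamma_0$ consists of the cubes with at least $d-1$ coordinates equal to $0$ modulo $4a$.
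* $\Gamma_1$ consists of the cubes with at least $d-1$ coordinates equal to $2a$ modulo $4a$.

Write $\mathbf 1=(1,\ldots,1)$. For $j\in\{0,\ldots,k-1\}^d$, define the *site* $4aj+a\mathbf 1$ and its two *links*
$$
\Lambda_{j,0}=\{4aj+i\mathbf 1:0<i<a\},\qquad
\Lambda_{j,1}=\{4aj+i\mathbf 1:a<i<2a\}.
$$
The link $\Lambda_{j,r}$ joins the site to $\Gamma_r$.

Put $\theta=\log(4\sqrt d\,H/\varepsilon_n)$. For $\omega\in\{0,1\}^K$, define $P_\omega$ as follows. Give each network cube mass $\sigma^d\log n/\alpha$. Give each cube of $\Lambda_{j,\omega_j}$ mass $\theta\sigma^d/\alpha$. Divide the remaining mass equally among the sites.

By (C2), the networks have total mass at most $CH^3\log n=o(1)$. Each occupied link has mass at most $H\theta/n=o(1/n)$. For large $n$, each site therefore has mass between $1/(2K)$ and $1/K$, independently of $\omega$. This exceeds the mass of a network cube.

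Let $U_r$ be the union of $\Gamma_r$ with the sites and links attached to it. Define
$$
f_\omega(x)=\min\{H/2,\ \operatorname{dist}(x,U_0)\}.
$$

*Claim 1: the distribution with marginal $P_\omega$ and regression function $f_\omega$ belongs to $\mathcal P_n$.*

Since $d\ge3$, any two sets of $d-1$ coordinates intersect. Thus a cube of $\Gamma_0$ and a cube of $U_1$ differ by at least $a$ in some coordinate. The same holds for $\Gamma_1$ and $U_0$. Sites and links with different indices $j$ are at least as far apart. Hence $\operatorname{dist}(U_0,U_1)\ge(a-1)\sigma\ge H/2$. So $f_\omega$ equals $0$ on $U_0$ and $H/2$ on $U_1$, and it belongs to $\mathcal F(P_\omega)$.

Network and site cubes have weight at most $1/n$, which is at most $e^{-\theta}$ for large $n$. The centers in one network are within $D_{P_\omega}$-distance $(d+2)/n$ of each other. Each site or link center is within $\sqrt d\,He^{-\theta}=\varepsilon_n/4$ of its network. Two balls of radius $\varepsilon_n$ therefore cover the support.

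*Claim 2: an $\eta$-attack makes the unlabeled sample uninformative with probability at least $1/2$.*

Since $t_\eta\ge t_0$, we have $nh^3\le2W/\log(e+u)$. Also $\theta\le C\log(e+u)$. The total link mass is at most
$$
\frac{KH\theta\sigma^{d-1}}\alpha\le c_1^3\,\frac{nh^3\theta}W\,\eta\le\frac\eta2
$$
when $c_1$ is small. By Markov's inequality, with probability at least $1/2$, no more than $\eta m$ unlabeled points fall in links. On this event, the attack moves all of them to the origin. Neither the probability of the event nor the conditional law of the output depends on $\omega$.

*Claim 3: the labeled sample cannot reliably determine any $\omega_j$.*

Changing $\omega_j$ moves one link, of mass $o(1/n)$. It also changes the mean response by $H/2$ at one site. The squared Hellinger distance for one observation is at most $C(1/n+H^2/K)\le C/n$. Hence the sum of the two testing errors with $n$ observations is bounded below by a positive constant.

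*Completion of the proof.* Condition on the event in Claim 2, and restrict the loss to the sites. Under the uniform prior on $\omega$, Claim 3 shows that the mean squared error at each site is at least $cH^2$. The sites carry mass at least $1/2$, so $\mathcal M_n(\eta)\ge cH^2\ge ch^2$. $\square$

### 5.3. Upper bound

The estimator has one tuning parameter $t\ge1$. Put $h=t\varepsilon_n$ and $\theta=2+\frac12\log t$. Let $\hat Q$ be the empirical measure of the corrupted sample, and set $C_1=22e^4$.

1. Put $v_I=\min\{1,\exp(\theta-\alpha\hat Q(I)/\sigma^d)\}$. Join two cubes when their closures meet, and give the edge length $\sigma(v_I+v_{I'})$. Let $\hat D$ be the graph distance.
2. Scan the first half of the labeled covariates. Keep the cube of a covariate as a center if its $\hat D$-distance from every earlier center exceeds $10C_1h$.
3. Form a shortest-path forest on all cubes, rooted at the set $Z$ of centers.
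4. On the second half of the labeled sample, minimize squared error over the convex class $\mathcal G$ of functions that are constant on cubes and satisfy
$$
|g|\le1,\qquad\sum_{II'\text{ in the forest}}|g_I-g_{I'}|\le C_2nh^3.
$$

Here $C_2$ is a sufficiently large constant. The variation constraint lets the labels decide where the forest should be broken. The computation takes time polynomial in $n$, $m$ and $\sigma^{-d}$.

**Theorem 5.2.** *Suppose $\sigma\le\varepsilon_n$ and (C3) holds. If $t\ge t_\eta$, the estimator has risk at most $Ct^2\varepsilon_n^2$, uniformly over $\mathcal P_n$ and all $\eta$-attacks.*

**Proof.** Let $P_m$ be the clean empirical measure. Order the cubes and apply the Dvoretzky–Kiefer–Wolfowitz inequality. By (C3), with probability at least $1-1/n$,
$$
\max_I|P_m(I)-P(I)|\le\sigma^d/\alpha.
$$
The complementary event contributes at most $4/n$ to the risk. We condition on the unlabeled data and the attack, and assume that this bound holds.

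*Step 1: few edges are affected.* Call $I$ bad if $|\hat Q(I)-P(I)|>\theta\sigma^d/\alpha$. Call an edge bad if it has a bad endpoint. On good cubes,
$$
w_I\le v_I\le e^{2\theta}w_I.\tag{6}
$$
Since $\sum_I|\hat Q(I)-P_m(I)|\le2\eta$, there are at most $2\alpha\eta/((\theta-1)\sigma^d)$ bad cubes. Also $\theta-1\ge c\log(e+u)$. The number $b$ of bad edges therefore satisfies
$$
\sigma b\le\frac{CW}{\log(e+u)}\le Cnh^3.\tag{7}
$$

*Step 2: there are few centers.* Suppose $D_P(x,y)\le2\varepsilon_n$. Take a curve from $x$ to $y$ of weighted length at most $3\varepsilon_n$. Divide it into arcs of Euclidean length $\sigma/3$, with a shorter final arc. On each full arc, choose a visited cube of least weight, and add the cubes of $x$ and $y$ at the ends.

Consecutive chosen cubes are equal or adjacent, and $\sum\sigma w_I\le9\varepsilon_n+2\sigma\le11\varepsilon_n$. After erasing loops, we have a simple graph path. By (6), its good edges have total length at most $22e^{2\theta}\varepsilon_n=C_1h$.

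Cover the support by at most $C_0\varepsilon_n^{-\xi}=C_0n\varepsilon_n^2$ balls of radius $\varepsilon_n$. Suppose that the covariate defining a center shares a ball with the covariate defining another center. The path just constructed between them has length greater than $10C_1h$. Follow it until its length first reaches $2C_1h$.

Every edge has length at most $2\sigma\le2h$. This initial segment therefore has length less than $4C_1h$, and it contains at least $h/(2\sigma)$ bad edges. Such segments are disjoint for different starting centers, because centers are more than $10C_1h$ apart. By (7),
$$
|Z|\le C_0n\varepsilon_n^2+2\sigma b/h\le Cnh^2.\tag{8}
$$

During the scan, the probability that the next covariate is kept is nonincreasing. These probabilities sum to $\mathbb E|Z|$. Thus, writing $I_x$ for the cube of $x$,
$$
\mathbb E\,P\{x:\hat D(I_x,Z)>10C_1h\}\le Ch^2.\tag{9}
$$

*Step 3: approximation.* Let $f_I$ be the value of $f$ at the center of $I$. For adjacent cubes, the segment between their centers gives
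$$
|f_I-f_{I'}|\le\tfrac12\sqrt d\,\sigma(w_I+w_{I'}).
$$
Define $g^*_I$ by starting from the value of $f$ at the root of $I$ and adding only the increments across bad edges on the forest path to $I$. Then truncate to $[-1,1]$.

The variation of $g^*$ on the forest is at most $\sqrt d\,\sigma b$, so $g^*\in\mathcal G$ by (7). By (6), $|g_I^*-f_I|\le\sqrt d\,\hat D(I,Z)$. Together with (9) and $\sigma\le h$, this gives
$$
\mathbb E\|g^*-f\|_P^2\le Ch^2.\tag{10}
$$

*Step 4: estimation.* Condition also on the first half of the labeled data. Let $P'$ be the empirical measure of the second half, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put $\ell_g=(Y-g(X))^2$, and let $\hat g$ be the estimator. Convexity gives $P'(\ell_{\hat g}-\ell_{g^*})\le-\|\hat g-g^*\|^2$. Also
$$
P(\ell_{\hat g}-\ell_{g^*})\ge\tfrac12\|\hat g-g^*\|_P^2-2\|g^*-f\|_P^2.
$$
Consequently,
$$
\tfrac14\|\hat g-g^*\|_P^2\le2\|g^*-f\|_P^2+\sup_{g\in\mathcal G}\big\{(P-P')(\ell_g-\ell_{g^*})-\tfrac14(P+P')(g-g^*)^2\big\}.
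$$
By symmetrization and contraction, the expectation of the supremum is at most
$$
2\,\mathbb E\sup_{z\in\mathcal G-g^*}\big\{4\langle\epsilon,z\rangle-\tfrac14\|z\|^2\big\},\tag{11}
$$
where $\epsilon$ is a vector of independent random signs.

Let $\Pi$ be the empirical projection onto functions that are constant on each tree. The component $\Pi z$ contributes at most $C\,\mathbb E\|\Pi\epsilon\|^2\le C|Z|/n\le Ch^2$ to (11), by (8).

Subtracting the root value on each tree does not change $(I-\Pi)z$. After this subtraction, traverse the trees in depth-first order, returning to each root. Every edge is traversed twice. The resulting sequence starts at zero and has variation at most $4C_2nh^3$. It is thus a difference of two monotone sequences with that range. By (S4), the set $\mathcal V=(I-\Pi)(\mathcal G-g^*)$ has empirical entropy at most $Cnh^3/\delta$ at scale $\delta$.

Let $S=\sup\{4\langle\epsilon,v\rangle:v\in\mathcal V,\ \|v\|\le h\}$. Dudley's inequality gives
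$$
(\mathbb ES^2)^{1/2}\le\frac C{\sqrt n}\int_0^{2h}\sqrt{nh^3/\delta}\,d\delta\le Ch^2.
$$
The set $\mathcal V$ is convex and contains zero. Hence, for every $v\in\mathcal V$,
$$
4\langle\epsilon,v\rangle-\tfrac14\|v\|^2\le S\max\{1,\|v\|/h\}-\tfrac14\|v\|^2\le S+S^2/h^2.
$$
So (11) is at most $Ch^2$. Combining this with (10) proves the theorem. $\square$

### 5.4. Comparison of the bounds

Every regression function in $\mathcal P_n$ is Euclidean $1$-Lipschitz. An ordinary partitioning estimator therefore has risk at most $Cn^{-2/(2+d)}$ without any unlabeled data. Using the better of the two estimators gives the following.

**Corollary 5.3.** *Suppose $d\ge3$, and (C2) and (C3) hold. For all sufficiently large $n$, uniformly in $\eta\in[0,1]$,*
$$
\mathcal M_n(\eta)\asymp\min\Big\{n^{-2/(2+\xi)}\Big(1+\frac u{\log(e+u)}\Big)^{2/3},\ n^{-2/(2+d)}\Big\}.
$$

Under these conditions there are two thresholds.

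* The clean-data rate is retained if and only if $\eta=O(\sigma^{d-1}n^{(\xi-1)/(\xi+2)}/\alpha)$.
* The risk is $o(n^{-2/(2+d)})$ if and only if $\eta=o(\sigma^{d-1}n^{(d-1)/(d+2)}\log n/\alpha)$.

The case $\eta=1$ shows that $n^{-2/(2+d)}$ is the supervised rate. By (C2), the second threshold is at most $n^{-3/(d+2)}\log n$. Thus a vanishing fraction of corrupted points removes the entire worst-case benefit of unlabeled data, for every estimator.

**Remark.** The corollary also holds if the adversary may only insert points. In Claim 2, it inserts the reflection of each link point through the corresponding site. The law of the unordered output is then free of $\omega$. In Theorem 5.2, let $\hat Q$ be the observed counting measure divided by $m$.

## 6. Adaptive inference

The corruption level need not be known.

**Theorem 6.1.** *In the population model, one estimator, depending on $Q$ and the weight rule, attains the upper bound of Theorem 4.1 simultaneously for all $\eta\in\{0\}\cup[2^{-n},1]$.*

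**Proof.** Form the lists $\mathcal G_{\eta'}$ for $\eta'\in\{0,2^{-n},\ldots,1/2,1\}$. Give each member of $\mathcal G_{\eta'}$ the penalty $\ell=\log|\mathcal G_{\eta'}|+\log(n+2)$. Some $\eta'$ in this set satisfies $\eta'\le\eta\le2\eta'$. For this value, (5) applies and $\bar R_{\eta'}(Q)\le\bar R_\eta(Q)$. Now use (S2). $\square$

For histogram rules, sampling error can be treated as further corruption. This gives a finite-sample bound in terms of the clean marginal alone.

**Corollary 6.2.** *Suppose a weight rule of range $\sigma$ depends only on the masses of the cubes of side $\sigma$. Put*
$$
\eta_m=\min\Big\{1,\ \eta+\sqrt{\sigma^{-d}/m}+\sqrt{\log n/m}+2^{-n}\Big\}.
$$
*There is an estimator, not depending on $\eta$, whose risk under every $P$, every $f\in\mathcal F(P)$ and every $\eta$-attack is at most*
$$
C\log^7n\,\Big(\sup_{\mathsf{TV}(P',P)\le2\eta_m}V(P')+\sigma^2\Big).
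$$

**Proof.** Round every covariate to the center of its cube. This preserves the metric and changes $f$ by at most $\sqrt d\,\sigma$. Let $P^\circ$ be the rounded marginal, and let $Q$ be the rounded corrupted empirical measure. By the Cauchy–Schwarz and bounded differences inequalities, $\mathsf{TV}(P^\circ,Q)\le\eta_m$ with probability at least $1-1/n$.

Apply (S2) to the lists of Theorem 6.1, composed with rounding. On this event, (5) and Lemma 2 bound the conditional risk by
$$
C\log^7n\,\Big(\sup_{\mathsf{TV}(P'',Q)\le\eta_m}V(P'')+\sigma^2\Big).
$$
Given such a $P''$, redistribute its mass within each cube according to $P$, and arbitrarily where $P$ has no mass. The resulting $P'$ has the same metric as $P''$. It satisfies $\mathsf{TV}(P',P)\le2\eta_m$ and $V(P'')\le2V(P')+C\sigma^2$. The exceptional event contributes at most $4/n\le4V(P)$. $\square$

The estimator of Section 5.3 also adapts to $\eta$. Reserve a fixed fraction of the labeled data, and apply (S2) to the partitioning estimator and the estimators with $t=1,2,4,\ldots$ up to $2/\varepsilon_n$. This adds $O(\log\log n/n)$ to the risk, so the rate of Corollary 5.3 is preserved when $\xi>0$.

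## 7. Discussion

Covering numbers in a density-sensitive metric measure the benefit of clean unlabeled data, but they do not measure its stability. The thick clusters of Section 4 and the two thin networks of Section 5 both have bounded covering numbers. Up to logarithmic factors, the first tolerate corruption at a level that does not depend on $\sigma$. The second tolerate only an amount proportional to $\sigma^{d-1}/\alpha$. Theorem 4.1 identifies the quantity that governs the risk at each observed distribution, up to logarithms and a $\sigma^2$ term: the largest clustering cost in its total variation neighborhood.

Several questions remain. We do not know the smallest power of $\log n$ in Theorem 4.1, or whether the $\sigma^2$ term is needed; that term is negligible when $\sigma\le n^{-1/2}$. The estimator in that theorem is not computationally efficient. The efficient estimator is proved optimal only in the worst case, and only for the histogram metric. Finally, our guarantees do not cover an adversary who sees the labeled sample.
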